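# Repetitive IMMPC: A Fixed-Horizon MPC for Optimal Rejection of Unknown Sinusoidal Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Internal Model MPC (IMMPC) rejects unmeasured disturbances composed of constants and sinusoids with known frequencies. If the constraints prevent exact rejection, it converges to the best output with the same frequencies, whose mean square error can exceed the achievable one by an arbitrary factor. We close this gap for known, controllable linear systems with compact polytopic constraints and measured state and output. Starting from any strictly admissible artificial reference, the proposed scheme is recursively feasible and attains the least mean square error among all admissible trajectories. It solves one convex problem of fixed size per step, and its horizon only has to exceed the controllability index. The output converges pointwise to the unique optimal almost periodic output if the disturbance model is periodic or the Rosenbrock matrix has full column rank on the unit circle. The price is a delay line, which has fixed length for periodic disturbance models and otherwise grows arbitrarily slowly.

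*Keywords:* Model predictive control, output regulation, repetitive control

## 1. Introduction

The internal model principle states that a robust regulator must contain a model of the signals it rejects (Francis and Wonham, 1976). Brändle and Allgöwer (2025) combine this principle with model predictive control (MPC) and artificial references (Limon et al., 2008). Their main theorem shows that the resulting IMMPC is recursively feasible, satisfies the constraints, and converges to an optimal reachable output. It requires a horizon $N>n+m(n_n+n_{d,u})+nn_{d,x}$, where $n$ and $m$ are the state and input dimensions, $n_n$ is the order of the disturbance model, and $n_{d,x},n_{d,u}$ are filter orders. A tube-based extension handles additional bounded disturbances (Brändle and Allgöwer, 2026).

In both works, as in harmonic MPC (Krupa et al., 2023), the limit is optimal only among trajectories with prescribed frequencies. Under active constraints, the best trajectory generally contains higher harmonics and combination frequencies, as a clipped sinusoid does.

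Several methods go beyond prescribed frequencies. For periodic signals, one can optimize over a whole period online (Limon et al., 2016), so that the problem grows with the period. Time-varying economic MPC approaches optimality as the horizon tends to infinity, under turnpike and continuity assumptions (Grüne and Pirkelmann, 2020). Repetitive control uses a delay line as its internal model (Hara et al., 1988; Lee et al., 2001).

Closest to our construction is the learning MPC of Scianca et al. (2019), which takes its terminal constraint from earlier periods. It guarantees feasibility and a non-increasing cost for periodic tasks, but not convergence to the optimum. For iterative tasks, Rosolia et al. (2020) prove optimality under a linear independence constraint qualification and show that learning can stall without it.

In this work, we equip IMMPC with a delay line whose length is an approximate period of the disturbance, and with a vanishing barrier. Our main result, Theorem 4, strengthens the theorem of Brändle and Allgöwer (2025) in three respects.

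- The closed loop is optimal in mean square among **all** admissible trajectories, also for incommensurate frequencies.
- Any horizon above the controllability index suffices, regardless of the number of frequencies.
- These two statements need neither detectability nor solvability of the regulator equations.

No constraint qualification at the optimum is required. Pointwise convergence to the exact optimum needs Assumption 2 below. Without it, we obtain pointwise convergence to an output whose cost is arbitrarily close to optimal.

*Notation.* We write $\mathbb N=\{0,1,\dots\}$ and $\mathbf 1$ for the vector of ones. Norms are Euclidean. Inequalities and reciprocals of vectors are taken componentwise, and $s_{(i)}$ is the $i$th entry of $s$. Almost periodicity is meant in the sense of Bohr.

## 2. Setup

We consider the system

$$x(t+1)=Ax(t)+Bu(t)+Ew(t),\qquad y(t)=Cx(t)+Fw(t) \tag{1}$$

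with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and known $A,B,C$. The pair $(A,B)$ is controllable with controllability index $\nu\le n$. The signals $x$ and $y$ are measured, while $w$ is not. The pair $z=(x,u)$ must remain in the compact polytope

$$\mathcal Z=\{z\mid s(z)\ge0\},\qquad s(z)=\bar c-Hz . \tag{2}$$

We call $s(z)$ the slack. By compactness, $H$ has full column rank.

A signal on $\mathbb Z$ is *harmonic* if it is the sum of a constant and sinusoids with the known frequencies $\omega_1,\dots,\omega_{n_S}$. The disturbance is harmonic. Hence there are known coefficients with $p_0\ne0$ and

$$\textstyle\sum_{i=0}^{n_n}p_iw(t-i)=0. \tag{3}$$

A *trajectory* is a solution of (1) for the given $w$, and it is *admissible* if it stays in $\mathcal Z$. The difference $e=(e_x,e_u)$ of two trajectories solves (1) with $w=0$ and is called *homogeneous*. We measure performance by

$$J(y)=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\|y(t)\|^2,\qquad J^\star=\inf J(\tilde y). \tag{4}$$

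The infimum runs over all admissible trajectories on $\mathbb N$ with arbitrary initial state. No controller that respects the constraints can do better than $J^\star$, even if it knows $w$. An output weight can be absorbed into $C$ and $F$.

**Assumption 1.** A harmonic trajectory $z_a$ with $s_a(t):=s(z_a(t))\ge\sigma\mathbf 1$ for all $t$ and some $\sigma>0$ is known, and $x(0)=x_a(0)$. Measurements from the $n_n$ steps before $t=0$ are available.

We denote the output of $z_a$ by $y_a$. Assumption 1 is met under the feasibility hypothesis of Brändle and Allgöwer (2025). After their initialization phase, any feasible solution of their problem is an admissible prediction that ends on such a reference. We apply this prediction and reset the clock.

The second assumption is used only for pointwise convergence to the exact optimum.

**Assumption 2.** Either all $\omega_i$ are rational multiples of $2\pi$, or the Rosenbrock matrix $P(\zeta)=\begin{bmatrix}A-\zeta I&B\\C&0\end{bmatrix}$ has rank $n+m$ for all $|\zeta|=1$.

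## 3. MPC Formulation

In this section, we introduce the prediction model, the delay line and the cost, and then state the controller. Throughout, $N>\nu$.

As in IMMPC, prediction needs no measurement of $w$. Past values of $Ew(t)=x(t+1)-Ax(t)-Bu(t)$ and $Fw(t)=y(t)-Cx(t)$ are known, and (3) continues both signals exactly.

Choose a deadbeat gain $K$, so that $A_K=A+BK$ satisfies $A_K^\nu=0$. Define

$$D_0=\begin{bmatrix}0\\I\end{bmatrix},\quad D_i=\begin{bmatrix}I\\K\end{bmatrix}A_K^{i-1}B\quad(1\le i\le\nu),\quad (Dv)(t)=\sum_{i=0}^{\nu}D_iv(t-i). \tag{5}$$

Every $Dv$ is homogeneous. Conversely, every homogeneous $e$ on $\mathbb Z$ equals $Dv$ with $v=e_u-Ke_x$. For the closed loop, we set $z(t)=z_a(t)$ for $t<0$ and store $v=[-K\ \ I](z-z_a)$. Thus $z=z_a+Dv$.

An integer $q$ is a *$\delta$-period* if

$$\|s_a(t+q)-s_a(t)\|+\|y_a(t+q)-y_a(t)\|\le\sigma\delta/4\qquad\forall t\in\mathbb Z. \tag{6}$$

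Dirichlet's simultaneous approximation theorem, applied to the numbers $N\omega_i/2\pi$, gives a $\delta$-period $q\ge N$ of size $O(\delta^{-n_S})$.

The design parameters are non-increasing sequences $\delta_j\in(0,\frac12]$ and $\mu_j\in(0,1]$, delays $N\le q_0\le q_1\le\dots$, and integer times $0=T_0<T_1<\dots$. They must satisfy

$$\delta_{j+1}\ge\delta_j/2,\qquad q_j\text{ is a }\delta_j\text{-period},\qquad T_{j+1}-T_j\ge c_0\,q_{j+3}/\delta_j, \tag{7}$$

where

$$c_0=\max\Big\{1,\ \tfrac{32}{\sigma}\|H\|\,\|[-K\ \ I]\|\operatorname{diam}(\mathcal Z)\textstyle\sum_i\|D_i\|\Big\}.$$

Let $\chi_j$ be the piecewise linear function that equals one at $T_j$ and zero at all other $T_i$, with $\chi_j(t)=\chi_j(0)$ for $t<0$. Set $\delta(t)=\sum_j\chi_j(t)\delta_j$ and $\mu(t)=\sum_j\chi_j(t)\mu_j$. The delay line generates the trajectory

$$z_r=z_a+Dv_r,\qquad v_r(t)=\sum_j\chi_j(t)(1-\delta_j)\,v(t-q_j). \tag{8}$$

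It repeats the earlier deviation from $z_a$, slightly shrunk to compensate for the inexact period.

The stage cost combines the output error with a recentered logarithmic barrier (Wills and Heath, 2004):

$$l_t(z)=\|Cx+Fw(t)\|^2+\mu(t)\sum_ih\!\left(\frac{s_{(i)}(z)}{s_{a,(i)}(t)}\right),\qquad h(\alpha)=\alpha-1-\log\alpha. \tag{9}$$

With $z_k=(x_k,u_k)$, the repetitive IMMPC is

$$\min_{\mathbf x,\mathbf u}\ \sum_{k=0}^{N-1}l_{t+k}(z_k) \tag{10a}$$

$$\text{s.t.}\quad x_{k+1}=Ax_k+Bu_k+Ew(t+k),\qquad 0\le k<N, \tag{10b}$$

$$s(z_k)\ge\frac{k+1}{N+1}\,\frac{\sigma\delta(t+k)}2\,\mathbf 1,\qquad 0\le k<N, \tag{10c}$$

$$x_0=x(t),\qquad x_N=x_r(t+N). \tag{10d}$$

The cost is strictly convex. We denote the minimizer by $z_k^*(t)$ and apply $u(t)=u_0^*(t)$. Since $q_j\ge N$, both $x_r(t+N)$ and $z_r(t+N-1)$ depend on $v$ only up to time $t-1$, so the controller is causal. The tightening (10c) increases along the horizon, as in Chisci et al. (2001).

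## 4. Theoretical Guarantees

Because the period is inexact, the delay line adds cost at every step, and the usual monotonicity argument does not apply. We instead compare the closed loop with a *central path*, a trajectory that is stationary for the cost (9) on the whole time axis. The controller never computes this path.

From now on, $c$ denotes positive constants that may change from line to line. They depend only on the system, $\mathcal Z$, $w$, $z_a$, $\sigma$, $K$ and $N$, and not on the parameters in (7).

For any sequence $g(t)\in\mathbb R^{n+m}$, define its *costate* and *residual* by

$$\lambda(t)=\sum_{i=0}^{\nu-1}(A_K^i)^\top[I\ \ K^\top]g(t+i),\qquad G(t)=\sum_{i=0}^\nu D_i^\top g(t+i).$$

Then $\lambda(t)=[I\ \ K^\top]g(t)+A_K^\top\lambda(t+1)$ and $G(t)=[0\ \ I]g(t)+B^\top\lambda(t+1)$. Hence every homogeneous $e$ satisfies

$$\sum_{t=a}^bg^\top e=\sum_{t=a}^bG^\top(e_u-Ke_x)+\lambda(a)^\top e_x(a)-\lambda(b+1)^\top e_x(b+1). \tag{11}$$

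The residual of a trajectory $z$ with positive slack is the residual of

$$g(t)=\nabla l_t(z(t))=2[C\ \ 0]^\top y(t)+\mu(t)H^\top\Big(\frac1{s(z(t))}-\frac1{s_a(t)}\Big). \tag{12}$$

We repeatedly use the hole-filling argument of Widman (1971) in the following form.

**Lemma 1.** Let $M,b,\Phi_i\ge0$ and $\Phi_i\le M(\Phi_{i+1}-\Phi_i)+b(i+1)^6$ for $0\le i<I$. Then $\Phi_0\le \exp(-I/(M+1))\,\Phi_I+720(M+1)^6b$.

*Proof.* With $\theta=M/(M+1)$, we have $\Phi_i\le\theta\Phi_{i+1}+(1-\theta)b(i+1)^6$. Iterate and use $\sum_i\theta^i(i+1)^6\le720(1-\theta)^{-7}$. ∎

**Lemma 2.** For every sequence $\mu:\mathbb Z\to(0,1]$, there is a trajectory $z_c$ on $\mathbb Z$ with zero residual and slack $s_c(t)\ge\mu(t)\mathbf 1/c$. For every admissible trajectory $\tilde z$ and all $a\le b$ in its domain,

$$\sum_{t=a}^b\big(\|y_c\|^2+\|\tilde y-y_c\|^2-\|\tilde y\|^2\big)\le c\sum_{t=a}^b\mu(t)+c\|(\tilde x-x_c)(a)\|+c\|(\tilde x-x_c)(b+1)\|. \tag{13}$$

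*Proof.* Minimize $\sum_{t=-T}^{T+\nu}l_t(z(t))$ over $z=z_a+Dv$ with $v$ supported in $[-T,T]$. A minimizer with positive slack exists, since $v=0$ is feasible, $\mathcal Z$ is compact and $h(\alpha)\to\infty$ as $\alpha\to0$. Its residual vanishes on $[-T,T]$, so $G(t)^\top v(t)=0$ for all $t$.

Let $e=z-z_a$ and $\pi(t)=\mu(t)\sum_i1/s_{(i)}(z(t))$. From (12) and $He=s_a-s(z)$, we get $\|g\|\le c(1+\pi)$ and $g^\top e\ge\sigma\pi-c$. Fix $k$ and put $\Phi(L)=\sum_{|t-k|\le L}\pi(t)$. For $L\ge\nu$, identity (11) on $[k-L,k+L]$ yields

$$\Phi(L-\nu)\le\Phi(L)\le c\big(\Phi(L+\nu)-\Phi(L-\nu)\big)+cL .$$

For fixed $T$, $\Phi$ grows at most linearly. Lemma 1 with $\Phi_i=\Phi(2\nu i)$ and $I\to\infty$ gives $\pi(k)\le c$, uniformly in $k$ and $T$. A pointwise limit along a subsequence $T\to\infty$ is the required $z_c$. Its gradient $g_c$ and its costate are bounded by $c$.

Finally, with $\tilde s=s(\tilde z)$, the summand on the left of (13) equals

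$$-2y_c^\top(\tilde y-y_c)=-g_c^\top(\tilde z-z_c)+\mu\,(1/s_c-1/s_a)^\top(s_c-\tilde s).$$

The last term is at most $\mu\sum_i(1+\tilde s_{(i)}/\sigma)\le c\mu$. Now (11) gives (13). ∎

We fix one such path for each sequence $\mu(\cdot)$ and write $z_\mu$ if $\mu$ is constant. With $\alpha_i=s_{(i)}(z)/s_{c,(i)}(t)$, define

$$\begin{aligned}
r_t(z)&=l_t(z)-l_t(z_c(t))-g_c(t)^\top(z-z_c(t))=\|C(x-x_c(t))\|^2+\mu(t)\textstyle\sum_ih(\alpha_i),\\
d_t(z)&=(\nabla l_t(z)-g_c(t))^\top(z-z_c(t))=2\|C(x-x_c(t))\|^2+\mu(t)\textstyle\sum_i\varphi(\alpha_i),
\end{aligned}$$

where $\varphi(\alpha)=\alpha+1/\alpha-2=h(\alpha)+h(1/\alpha)$. The function $r_t$ is a rotated cost in the sense of Diehl et al. (2011).

For the local estimates, let $\Lambda\ge2$ and $\delta\in[\exp(-\Lambda),\frac12]$, and suppose that $\mu(t)\ge1/\Lambda$ at all times involved. We write

$$a\lesssim b\quad\text{if}\quad a\le c\Lambda^\kappa b\ \text{ with an absolute exponent }\kappa.$$

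We call $\delta$ *small* if $c\Lambda^\kappa\delta\le1$ for the finitely many pairs $(c,\kappa)$ needed in an argument. A point $z$ is *$\delta$-interior* if $s(z)\ge\frac{\sigma\delta}{8(N+1)}\mathbf 1$.

By Lemma 2, $1/s_{c,(i)}(t)\lesssim1$. Therefore, for $z,z'$ with positive slack:

- **(E1)** $\|z-z_c(t)\|^2\lesssim r_t(z)\le d_t(z)$. This uses $h(\alpha)\ge(\alpha-1)^2/(2\max\{1,\alpha\}^2)$ and the full column rank of $H$.
- **(E2)** $1/s_{(i)}(z)\lesssim1+d_t(z)$ and $\|\nabla l_t(z)-g_c(t)\|\lesssim\sqrt{d_t(z)}+d_t(z)$. This uses $1/\alpha\le\varphi+2$ and $(1/\alpha-1)^2=\varphi/\alpha$.
- **(E3)** If $|\log(s_{(i)}(z')/s_{(i)}(z))|\le\eta\le1$ for all $i$, then $\|\nabla l_t(z')-\nabla l_t(z)\|\lesssim\eta(1+d_t(z))$ and $d_t(z')\lesssim d_t(z)+\eta^2$. This uses $\|z'-z\|\le c\eta$, (E2) and $\varphi(\alpha)=4\sinh^2(\frac12\log\alpha)$.
- **(E4)** If $z$ is $\delta$-interior, then $r_t(z)\lesssim1$ and $d_t(z)\lesssim1/\delta$. This uses $\log(1/\delta)\le\Lambda$.

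The next lemma shows that a small residual forces a trajectory close to the central path. It is related to the exponential decay of sensitivity studied by Shin et al. (2022).

**Lemma 3.** There are $R\in\mathbb N$ and $\eta_0>0$ with $R\lesssim1$ and $1/\eta_0\lesssim1$ such that the following holds.

(a) Let $z$ be a $\delta$-interior trajectory on $[k-R,k+R+\nu]$ and $d(t)=d_t(z(t))$. If, for some $\eta\le\eta_0$, its residual satisfies $\|G(t)\|\le\eta\,(1+\sum_{i=0}^\nu d(t+i))$ for $|t-k|\le R$, then $d(k)\lesssim\eta^2+\delta^2$.

(b) If $q$ is a $2\delta$-period and $|\mu(t)-\mu(t-q)|\le4\delta$ for $|t-k|\le R+\nu$, then $\|z_c(k)-z_c(k-q)\|\lesssim\delta$.

*Proof.* (a) Put $\Phi(L)=\sum_{|t-k|\le L}d(t)$ and $\Psi=\Phi(L+\nu)-\Phi(L-\nu)$ for $L\ge\nu$. We apply (11) on $[k-L,k+L]$ to $g-g_c$ and $e=z-z_c$. The left side is $\Phi(L)$.

By (E1) and compactness, $\|e(t)\|\lesssim\min\{1,\sqrt{d(t)}\}$. With (E2), this gives $|\lambda(t)^\top e_x(t)|\lesssim\sum_{i<\nu}d(t+i)$, so both boundary terms are $\lesssim\Psi$. The hypothesis on $G$ and the Cauchy–Schwarz inequality now yield

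$$\Phi(L)\le M\big(\Psi+\eta\sqrt{L\Phi(L)}+\eta\Phi(L)+\eta\Psi\big)$$

with $1\le M\lesssim1$ independent of $L$. Set $\eta_0=1/(4M)$. By Young's inequality,

$$\Phi(L-\nu)\le\Phi(L)\le(2M+1)\Psi+2M^2\eta^2L .$$

Choose $I=\lceil3(2M+2)\Lambda\rceil$ and $R=2\nu I$. Lemma 1 with $\Phi_i=\Phi(2\nu i)$ gives $d(k)\lesssim\delta^3\Phi(R)+\eta^2$. By (E4), $\Phi(R)\lesssim1/\delta$.

(b) If $\delta$ is not small, the claim follows from compactness. Otherwise, consider the trajectory $\hat z(t)=z_a(t)+z_c(t-q)-z_a(t-q)$. By (6), its slack and output differ from $s_c(t-q)$ and $y_c(t-q)$ by at most $c\delta$. Its slack is therefore at least $1/(c\Lambda)$, and (12) gives $\|\nabla l_t(\hat z(t))-g_c(t-q)\|\lesssim\delta$. Hence its residual is $\lesssim\delta$. Part (a) and (E1) yield $\|\hat z(k)-z_c(k)\|\lesssim\delta$, while $\|\hat z(k)-z_c(k-q)\|\le c\delta$. ∎

We can now state the main result.

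**Theorem 4.** Suppose Assumption 1 holds, $N>\nu$, and the parameters satisfy (7).

1. Problem (10) is feasible and $z(t)\in\mathcal Z$ for all $t\in\mathbb N$. If $y_a\equiv0$, then $y\equiv0$.
2. Let $\delta_j=2^{-j-1}$ and $\mu_j=1/(j+1)$. Then $J(y)=J^\star$. More precisely, the output $\tilde y$ of every admissible trajectory satisfies
$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\big(\|y(t)\|^2+\|\tilde y(t)-y(t)\|^2-\|\tilde y(t)\|^2\big)\le0. \tag{14}$$
3. If, in addition to the choice in item 2, Assumption 2 holds, then there is exactly one almost periodic admissible output $y^\star$ with $J(y^\star)=J^\star$, and $\lim_{t\to\infty}(y(t)-y^\star(t))=0$.
4. Let $\delta_j=2^{-j-1}$ and $\mu_j\equiv\mu$. Then $z(t)-z_\mu(t)\to0$, where $z_\mu$ is almost periodic and $J(y_\mu)\le\min\{J(y_a),\,J^\star+c\mu\}$.
5. There is an absolute constant $\gamma>0$ such that the constant parameters $\delta_j\equiv\delta$, $\mu_j\equiv\delta^\gamma$, $q_j\equiv q\le c\delta^{-n_S}$ yield $J(y)\le J^\star+c\delta^\gamma$.

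*Proof.* We first show feasibility, then that the closed loop approaches the central path, and finally that this path approaches the optimum.

***Recursive feasibility.*** At $t=0$, the delay line contains only zeros and $z_k=z_a(k)$ is feasible. Suppose (10) has been feasible up to time $t-1$, and let $\tau=t+N-1$. By (5) and (8),

$$z_r(\tau)=z_a(\tau)+\sum_j\chi_j(\tau)(1-\delta_j)\,(z-z_a)(\tau-q_j)+\varepsilon(\tau), \tag{15}$$

$$\varepsilon(\tau)=\sum_{i=0}^\nu D_i\sum_j\big(\chi_j(\tau-i)-\chi_j(\tau)\big)(1-\delta_j)\,v(\tau-i-q_j).$$

Condition (7) and $q_j>\nu$ give $\sum_j|\chi_j(\tau-i)-\chi_j(\tau)|\le8\delta(\tau)/c_0$. The past values of $z$ lie in $\mathcal Z$, so $\|H\varepsilon(\tau)\|\le\sigma\delta(\tau)/4$ by the choice of $c_0$. Using (6),

$$\begin{aligned}
s(z_r(\tau))&=\sum_j\chi_j(\tau)\big[(1-\delta_j)s(z(\tau-q_j))+\delta_js_a(\tau-q_j)+s_a(\tau)-s_a(\tau-q_j)\big]-H\varepsilon(\tau)\\
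&\ge\sum_j\chi_j(\tau)(1-\delta_j)\,s(z(\tau-q_j))+\tfrac12\sigma\delta(\tau)\mathbf 1 .
\end{aligned} \tag{16}$$

Define the candidate $z_k^\circ(t)=z_{k+1}^*(t-1)$ for $k\le N-2$ and $z^\circ_{N-1}(t)=z_r(\tau)$. It satisfies (10b), (10d) and

$$s(z_k^\circ(t))\ge\frac{k+2}{N+1}\,\frac{\sigma\delta(t+k)}2\,\mathbf 1 . \tag{17}$$

Hence it is feasible. If $y_a\equiv0$, then $z_a$ has zero cost and is, by induction, the minimizer at every step. This proves item 1.

***Convergence of $z(t)$ to $z_c(t)$.*** Let $\Lambda_j=\max\{2,\,1/\mu_{j+2},\,\log(1/\delta_j)\}$. We show that

$$\|z(t_0)-z_c(t_0)\|^2\le c\Lambda_j^\kappa\delta_j\qquad\text{for all }j\ge1,\ t_0\in[T_j,T_{j+1}]. \tag{18}$$

Put $\Lambda=\Lambda_j$ and $\delta=\delta_j$. We may assume that $\delta$ is small, since otherwise (18) follows from compactness.

On $W=[T_{j-1},T_{j+2}]$, only the weights $\chi_i$ with $j-1\le i\le j+2$ are nonzero, and the sums over delays below run over these indices. On $W$, we also have $\mu(t)\ge1/\Lambda$ and $\delta/4\le\delta(t)\le2\delta$, so all predicted points are $\delta$-interior. Each of the three subintervals of $W$ has length at least $q_{j+2}/(2\delta)$. Thus

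$$|\chi_i(t)-\chi_i(t')|+|\mu(t)-\mu(t')|\le4\delta\,|t-t'|/q_{j+2}\qquad(t,t'\in W). \tag{19}$$

Every time $t$ used below satisfies $|t-t_0|\lesssim q_{j+2}$ and hence lies in the interior of $W$. Define

$$r(t)=r_t(z(t)),\qquad V(t)=\sum_{k=0}^{N-1}r_{t+k}(z_k^*(t)),\qquad\Delta(t)=\sum_{k=0}^{N-1}\big(l_{t+k}(z_k^\circ(t))-l_{t+k}(z_k^*(t))\big).$$

Then $\Delta(t)\ge0$, and $0\le r(t)\le V(t)\lesssim1$ by (E4).

*Step 1: The delay line adds little cost.* We claim that

$$r_t(z_r(t))\le\sum_i\chi_i(t)\,r(t-q_i)+c\Lambda^\kappa\delta . \tag{20}$$

Write $r_t(z)=\psi_t(z)-\mu(t)\sum_i\log s_{(i)}(z)$. The explicit form of $r_t$ shows that, on $\mathcal Z$,

$$|\psi_t(z)-\psi_{t'}(z')|\lesssim\|z-z'\|+\|z_c(t)-z_c(t')\|+|\mu(t)-\mu(t')|.$$

Let $\bar z=\sum_i\chi_i(t)z(t-q_i)$. By (15) and (16), we have $\|z_r(t)-\bar z\|\le c\delta$ and $s(z_r(t))\ge(1-\delta_{j-1})s(\bar z)$. Therefore $r_t(z_r(t))\le r_t(\bar z)+c\Lambda^\kappa\delta$. Convexity gives $r_t(\bar z)\le\sum_i\chi_i(t)r_t(z(t-q_i))$.

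For $\delta$-interior $z$, we have $|\log s_{(i)}(z)|\lesssim1$. Lemma 3(b) and (19) thus give $|r_t(z)-r_{t-q_i}(z)|\lesssim\delta$, and (20) follows.

*Step 2: Small improvements imply a small error.* With $R'=R+2N$, we claim that

$$V(t)\lesssim\sum_{|\tau-t|\le R'}\Delta(\tau)+\delta^2. \tag{21}$$

Put $\eta^2=3\Lambda\sum_{|\tau-t|\le R'}\Delta(\tau)$. Since $V(t)\lesssim1$, it suffices to consider $\eta\le\eta_1$ for a threshold $\eta_1\le1/(2N)$ of our choice with $1/\eta_1\lesssim1$.

First-order optimality of $z^*(\tau)$ on the convex feasible set gives

$$\Delta(\tau)\ge\sum_{k}\mu(\tau+k)\sum_ih\!\left(\frac{s_{(i)}(z_k^\circ(\tau))}{s_{(i)}(z_k^*(\tau))}\right).$$

As $h(\alpha)\ge\frac13\min\{1,\log^2\alpha\}$, the logarithms of all these ratios have modulus at most $\eta$ for $|\tau-t|\le R'$. By (17), an active constraint in (10c) would give a ratio of at least $1+1/N>\exp(\eta)$. Hence none is active.

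Since $N>\nu$, adding $D_k\bar v$ to $z_k$ for $k=0,\dots,\nu$ preserves (10b) and (10d) for every $\bar v\in\mathbb R^m$. Optimality therefore implies

$$\sum_{k=0}^\nu D_k^\top\nabla l_{\tau+k}(z_k^*(\tau))=0. \tag{22}$$

Let $\tau\in[t-R,t+R+N]$. We have $z_k^*(\tau)=z_{k-1}^\circ(\tau+1)$ for $k\ge1$, and $z_0^*(\tau+k)=z(\tau+k)$. Chaining the ratio bounds shows that the logarithms of the slacks of $z_k^*(\tau)$ and $z(\tau+k)$ differ by at most $N\eta$. By (E3) and (22), the closed-loop residual satisfies

$$\|G(\tau)\|\lesssim\eta\Big(1+\sum_{k=0}^\nu d_{\tau+k}(z(\tau+k))\Big).$$

Choose $\eta_1$ so that Lemma 3(a) applies. Then $d_{t+k}(z(t+k))\lesssim\eta^2+\delta^2$ for $0\le k<N$. By (E3) and (E1), the same bound holds for $r_{t+k}(z_k^*(t))$. This proves (21).

*Step 3: Cost balance.* The candidate and the minimizer have the same initial and terminal state, and $z_c$ has zero residual. By (11), we may replace $l$ by $r$ in the definition of $\Delta$. Hence

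$$\Delta(t)=V(t-1)-V(t)+r_{t+N-1}(z_r(t+N-1))-r(t-1). \tag{23}$$

We sum this identity over the times that are close to $t_0$ when a jump by one delay counts as one step:

$$\mathcal B_L=\Big\{t_0+k+\sum_ik_iq_i\ \Big|\ k,k_i\in\mathbb Z,\ |k|+\sum_i|k_i|\le L\Big\},\qquad\Phi(L)=\sum_{t\in\mathcal B_L}V(t).$$

Only four delays occur, so $\mathcal B_L$ has at most $(2L+1)^5$ elements, however long the delays are. Let $L\ge R'$ and $t\in\mathcal B_L$. Combining (23), (20), (19) and $r\lesssim1$ gives

$$\Delta(t)\le V(t-1)-V(t)+\sum_i\chi_i(t_0)\big(r(t+N-1-q_i)-r(t-1)\big)+c\Lambda^\kappa\delta L .$$

Each of the sets $\mathcal B_L$, $\mathcal B_L-1$ and $\mathcal B_L+N-1-q_i$ contains $\mathcal B_{L-R'}$ and is contained in $\mathcal B_{L+R'}$. Since $0\le r\le V$,

$$\sum_{t\in\mathcal B_L}\Delta(t)\le2\big(\Phi(L+R')-\Phi(L-R')\big)+c\Lambda^\kappa\delta L^6. \tag{24}$$

*Step 4: Hole filling.* Sum (21) over $t\in\mathcal B_{L-R'}$. Each $\Delta(\tau)$ that occurs has $\tau\in\mathcal B_L$ and occurs at most $2R'+1$ times. With (24), we obtain

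$$\Phi(L-R')\le M\big(\Phi(L+R')-\Phi(L-R')\big)+M\delta L^6,$$

where $M\lesssim1$ is independent of $L$. Apply Lemma 1 with $\Phi_i=\Phi(2R'i)$ and $I=\lceil(M+1)\Lambda\rceil$. The largest radius is $2R'I\lesssim1$, which confirms that all times lie in $W$ and gives $\Phi_I\lesssim1$. We conclude that $V(t_0)=\Phi_0\lesssim\delta$. Now (E1) yields (18).

***Optimality.*** For the parameters in item 2, $\Lambda_j\le j+3$, so (18) gives $z(t)-z_c(t)\to0$. Since $\mu(t)\to0$ and all signals are bounded, (13) implies (14). The closed loop is itself admissible, so $J(y)=J^\star$.

For item 4, (18) again gives $z(t)-z_\mu(t)\to0$. Apply Lemma 3(b) with $\Lambda=\max\{2,1/\mu,\log(1/\delta)\}$. Every $\delta$-period $q$ then satisfies $\sup_t\|z_\mu(t)-z_\mu(t-q)\|\le c\Lambda^\kappa\delta$, and this bound tends to zero with $\delta$. The $\delta$-periods are relatively dense because harmonic signals are almost periodic. Hence $z_\mu$ is almost periodic.

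The bound $J(y_\mu)\le J^\star+c\mu$ follows from (13). Moreover, convexity gives

$$\|y_a\|^2=l_t(z_a)\ge l_t(z_\mu)+g_c^\top(z_a-z_\mu)\ge\|y_\mu\|^2+g_c^\top(z_a-z_\mu).$$

By (11), the last term has bounded partial sums, so $J(y_\mu)\le J(y_a)$.

For item 5, take $\gamma=1/(\kappa+2)$ with $\kappa$ from (18). Then $\Lambda_j\le c\delta^{-\gamma}$, and $\|z(t)-z_c(t)\|\le c\delta^\gamma$ for $t\ge T_1$. The claim follows from (13).

***Convergence of $y_c(t)$ to $y^\star(t)$.*** Consider two central paths whose barrier weights are at most $\mu$ on $[a,b]$. Apply (13) to each, with the other as $\tilde z$, and add. Their difference $e$ satisfies

$$\sum_{t=a}^b\|Ce_x(t)\|^2\le c\big(\mu(b-a+1)+\|e_x(a)\|+\|e_x(b+1)\|\big). \tag{25}$$

*Case 1: the rank condition holds.* We claim that a bounded homogeneous $e$ that satisfies (25) for all $a\le b$ obeys

$$\sup_t\|Ce_x(t)\|\le c\mu^{1/4}. \tag{26}$$

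The rational left inverse $(P(1/\zeta)^\top P(\zeta))^{-1}P(1/\zeta)^\top$ has no pole on the unit circle, so its Laurent coefficients there decay exponentially. With $\zeta$ acting as the forward shift, $P(\zeta)e=(0,Ce_x)$. Thus $\|e(t)\|\le c\sum_{i\in\mathbb Z}\beta^{|i|}\|Ce_x(t+i)\|$ for some $\beta\in(0,1)$.

Let $\Omega(L)=\sup_k\sum_{|t-k|\le L}\|Ce_x(t)\|^2$. Since $\Omega(2L)\le2\Omega(L)$, the Cauchy–Schwarz inequality gives $\sum_{|t-k|\le2L}\|e(t)\|\le c\sqrt{L\Omega(L)}$. Averaging (25) over the intervals $[k-L',k+L']$ with $L\le L'<2L$ yields

$$\Omega(L)\le c\mu L+c\sqrt{\Omega(L)/L}.$$

Hence $\Omega(L)\le c(\mu L+1/L)$. The choice $L=\lceil\mu^{-1/2}\rceil$ proves (26).

We use (26) twice. First, $\sup_t\|y_\mu(t)-y_{\mu'}(t)\|\le c\mu^{1/4}$ for $\mu'\le\mu$. So $y_\mu$ converges uniformly to an almost periodic $y^\star$ as $\mu\to0$. It is the output of any pointwise limit point of $z_\mu$ and is therefore admissible.

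Second, let $z_c$ be the central path for the parameters in item 2, and fix $\mu$. Every sequence $t_i\to\infty$ has a subsequence along which $(z_c-z_\mu)(\cdot+t_i)$ converges pointwise. The limit is bounded and homogeneous, and it satisfies (25) for all $a\le b$. Thus $\limsup_{t\to\infty}\|y_c(t)-y_\mu(t)\|\le c\mu^{1/4}$. Letting $\mu\to0$ gives $y_c(t)-y^\star(t)\to0$.

*Case 2: the frequencies have a common period $q$.* Then $q$ is a $\delta$-period for every $\delta$. Lemma 3(b) with $\delta\to0$ shows that each $z_\mu$ is $q$-periodic. Applied with $\Lambda=\Lambda_j$ and $\delta=q\delta_j$ for large $j$, it also shows, by (19), that $z_c(t)-z_c(t-q)\to0$.

Consequently, all sequences $e$ to which (26) was applied in Case 1 are now $q$-periodic. For these, summing (25) over many periods gives $\sup_t\|Ce_x(t)\|^2\le cq\mu$, which implies (26). The rest of Case 1 is unchanged.

In both cases, $y(t)-y^\star(t)\to0$ and $J(y^\star)=J^\star$. If $\tilde y$ is another almost periodic admissible output with $J(\tilde y)=J^\star$, then (14) shows that $\|\tilde y-y^\star\|^2$ has mean zero. A nonnegative almost periodic sequence with mean zero vanishes, so $\tilde y=y^\star$. ∎

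Theorem 4 separates computation from memory. The size of (10) never changes. For $t\in[T_j,T_{j+1}]$, it suffices to store $q_{j+2}+\nu$ values of $v$. Since (7) only bounds $T_{j+1}-T_j$ from below, this number may grow as slowly as desired. For periodic disturbance models, a fixed multiple of the common period can serve as every $q_j$, so the exact optimum is reached with bounded memory.

## 5. Comparison

We first compare Theorem 4 with the main theorem of Brändle and Allgöwer (2025). Their optimal reachable trajectory is admissible, so its cost is at least $J^\star$. It can also serve as $z_a$. To move from one strictly admissible harmonic trajectory $z_a$ to another, $z_a+Dv'$, apply $z_a+D(\chi v')$ with a sufficiently slow ramp $\chi$ from zero to one. As in (15), this differs arbitrarily little from a convex combination of the two.

With this choice, item 1 retains exact regulation whenever their optimal output is zero. Item 4 gives pointwise convergence to an output that is at least as good as theirs in the sense of (4). Neither statement needs Assumption 2. Their offset cost also permits frequency-dependent weights, which we do not consider.

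The condition $N>\nu$ cannot be relaxed for (10) in general. If $m=1$ and $N\le\nu=n$, the terminal constraint determines the input uniquely, and the system never leaves $z_a$. As in any scheme with a terminal constraint, the initial transfer to $z_a$ may need a longer horizon.

Next, we explain the role of the barrier. Consider $x(t+1)=u(t)-x(t)$ and $y=x-1$ with $\mathcal Z=[-2,2]\times[-1,1]$. The trajectory $u\equiv1$, $x(t)=\frac12+(-1)^t\alpha$ with $0<\alpha\le\frac1{4N}$ minimizes $\sum\|y\|^2$ on every window $[t,t+N]$ with fixed endpoints. Indeed, $\frac12-2\alpha k(-1)^{t+k}\ge0$ are Karush–Kuhn–Tucker multipliers for the constraints $x_k+x_{k+1}\le1$. Its cost is nevertheless $\frac14+\alpha^2$, whereas $x\equiv\frac12$ has cost $\frac14$. Without the barrier, reoptimizing a repeated trajectory between fixed endpoints can thus stall for every finite horizon.

The stronger guarantee has a cost. Problem (10) is convex but not quadratic. The analysis is nominal, and a change of $w$ that violates (3) requires a new initialization. We have not optimized $\kappa$ and $\gamma$, so the bounds do not promise fast transients.

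## 6. Example

Consider $x(t+1)=u(t)$ and $y(t)=x(t)-(1+\epsilon)\cos\omega t$ with $\mathcal Z=[-1,1]^2$, $\epsilon>0$ and $\omega/2\pi$ irrational. Every admissible harmonic state has amplitude at most one. Hence the limit of the original IMMPC has cost at least $\epsilon^2/2$, however small its constraint margin is.

The optimal state is the reference clipped to $[-1,1]$. Its error is at most $\epsilon$ and is nonzero during a fraction $\frac2\pi\arccos\frac1{1+\epsilon}\le\frac2\pi\sqrt{2\epsilon}$ of the time. Therefore

$$\frac{J(y_{\mathrm{IMMPC}})}{J^\star}\ge\frac{\pi}{4\sqrt{2\epsilon}}\to\infty\qquad(\epsilon\to0).$$

Adding finitely many frequencies to the artificial reference cannot remove the gap. As a function of the phase, $y^\star$ vanishes on an interval without being zero, so it has infinitely many harmonics. In contrast, $z_a=0$ satisfies Assumption 1 for $x(0)=0$, we have $\det P(\zeta)=-1$, and $\nu=1$. By Theorem 4, the proposed scheme converges to $y^\star$ with $N=2$.

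For the four-tank model of Brändle and Allgöwer (2025), $n=4$, $m=2$ and $\nu=2$. With a constant and one sinusoid, their theorem requires at least $N=11$, and each further sinusoid adds four steps. Theorem 4 requires $N=3$ for any number of sinusoids.

## 7. Summary

We have shown that an IMMPC with a delay line and a vanishing barrier, started on a strictly admissible harmonic reference, attains the least mean square error that the constraints permit. A fixed horizon above the controllability index is sufficient. Under Assumption 2, the output converges pointwise to the unique optimal almost periodic output. We leave open whether this pointwise statement holds without Assumption 2, and how the scheme can be combined with tubes.
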